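\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gd}{\boldsymbol{G}_d}
\newcommand{\Gn}{\boldsymbol{G}_n}

\title{Sharp Crowding Thresholds for Set-Cover Instance Games with Small Costs and Large Universes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{set-cover instance game} of Johnson and Lu, $m$ agents buy subsets of an $n$-element universe at price $\alpha$ per element, and those selected by the greedy set-cover algorithm are paid $\beta$. If ties are broken in a fixed order and $\alpha<\beta/2$, pure equilibria use sets of at most one element, and they cease to exist when $m>n$. We determine how far mixed strategies move this boundary, assuming that $c=\alpha/\beta$ is below an absolute constant and that $m\ge n\ge c^{-7}$.

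We show that every mixed Nash equilibrium is of one of two kinds. Either it is \emph{calm}, meaning that nobody buys more than three elements and almost everybody is selected, or it is \emph{collapsed}, meaning that only $O(c\log^2(1/c))\,n$ agents are selected in expectation. With a fixed order, an equilibrium in single-element sets exists up to $m_d=n+\lfloor (n-1)\ln\frac1{1-c}\rfloor$ agents, and every equilibrium is collapsed from $m_d+2$ agents on. With a uniformly random order, the threshold for calm equilibria is $n+(\frac34\pm O(\sqrt c))cn$. Between the two thresholds, shuffling the order reduces the largest expected cover size in equilibrium by a factor $\Omega(1/(c\log^2(1/c)))$, which is the most possible up to the logarithms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Johnson and Lu \cite{JL14} proposed the study of \emph{algorithm instance games}, in which the agents' strategies together form the input of an algorithm and the output decides the payoffs. Their main example is a hiring game. There are $n$ skills and $m$ candidates. Each candidate acquires some skills at a cost of $\alpha$ apiece. An employer runs the greedy set-cover algorithm on the applications and pays $\beta$ to every candidate it selects. The employer breaks ties either alphabetically or by first shuffling the applications.

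Suppose that the order is alphabetical and $\alpha<\beta/2$. With $m\le n$ candidates, it is an equilibrium for each to learn a different skill, and all of them are hired. Johnson and Lu show that no pure equilibrium has anyone learning two skills, and that no pure equilibrium exists at all when $m>n$. This leaves open what happens in a crowded market. Does the extra candidate set off a race for longer r\'esum\'es, or can the market absorb some competition?

For example, let $m=n+1$. Suppose the first candidate learns a uniformly random skill and the other $n$ learn distinct skills. Each of those $n$ is displaced with probability $1/n$. If $\beta/n\le\alpha$, then insuring against this risk with a second skill is not worth the price, and the profile is an equilibrium. So the single-skill outcome survives past $m=n$ once mixing is allowed. The question of this paper is: \emph{How many extra candidates can be absorbed in any equilibrium whatsoever, and how does the answer depend on the tie-breaking rule?}

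When skills are cheap and numerous, we answer this to within one candidate for the alphabetical order, and to first order for the shuffled order. We also show that the transition is abrupt. Just past the threshold, every equilibrium hires only a small fraction of the candidates.

\subsection{Discussion and Related Work}

The closest work is \cite{JL14}, which treats only pure strategies. We know of no published analysis of mixed equilibria in this game. We use the model of \cite{JL14}, but our proofs do not depend on its theorems.

The hiring game resembles an all-pay contest with $n$ prizes. In the classical contest with identical players and continuous bids, one more player than prizes already drives all equilibrium payoffs to zero \cite{BK98,Sie09}. Konrad and Kovenock \cite{KK12} split the prizes among several contests and found that random choices of contest can shelter rents. Our examples also rely on random placement, and on the indivisibility of bids, which is studied for two players in \cite{DJ23}. In the hiring game, however, an agent may bid for any combination of elements, and the number of prizes depends on the bids. Our impossibility proofs must therefore deal with arbitrary distributions over sets.

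Lucier and Borodin \cite{LB10} bound the price of anarchy of auctions run by greedy algorithms, which can also lack pure equilibria. Covering games such as those in \cite{PVV12} are different in kind, since the instance is fixed and the agents choose a solution.

We use several standard tools: the harmonic charging argument for greedy set cover \cite{Chv79}, the random-ordering proof of the Caro--Wei bound \cite{AS08}, and the inequalities of Chernoff and of Efron and Stein \cite{BLM13}.

\subsection{Summary of Results}

Write $c=\alpha/\beta$. The results below assume that $c$ is at most a small absolute constant and that $m\ge n\ge c^{-7}$. They cover all mixed Nash equilibria, with no symmetry assumption.

Theorem~\ref{thm:two} shows that, under either order, an equilibrium selects in expectation either at least $(1-3c)m$ agents or at most $O(c\log^2(1/c))\,n$. We call these equilibria calm and collapsed. Our main results say when calm equilibria exist.

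For the fixed order, Theorem~\ref{thm:d} gives an equilibrium in single-element sets for every $m\le m_d=n+\lfloor(n-1)\ln\frac1{1-c}\rfloor$, and shows that every equilibrium is collapsed for $m\ge m_d+2$. Thus the boundary $m=n$ of \cite{JL14} moves by about $cn$, and no use of larger sets moves it by more than one further agent. For the random order, Theorem~\ref{thm:n} places the threshold at $n+(\frac34\pm O(\sqrt c))cn$. The difference between the two thresholds gives a nearly maximal separation between the two algorithms (Corollary~\ref{cor:gap}).

Section~\ref{sec:model} defines the game. Section~\ref{sec:analysis} proves the dichotomy (\S\ref{sec:two}) and then treats the deterministic (\S\ref{sec:d}) and non-deterministic (\S\ref{sec:n}) algorithms. Section~\ref{sec:con} lists what remains open.

\section{Model}
\label{sec:model}

Each agent $i\in\{1,\dots,m\}$ chooses a subset $S_i$ of a universe $\U$ of size $n$. We say that $i$ \emph{holds} the elements of $S_i$. An algorithm then selects agents whose sets cover $\bigcup_i S_i$. We divide all payoffs by $\beta$, so agent $i$ receives $1-c|S_i|$ if it is selected and $-c|S_i|$ if it is not. In the latter case it \emph{loses}. Agents with equal sets are still distinct, and only a selected agent is paid. The number of selected agents is denoted by $H$. Always $H\le n$.

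By an \emph{equilibrium} we mean a mixed Nash equilibrium, so the sets $S_i$ are independent random variables. An agent \emph{plays} a set if it chooses that set with positive probability. Let $q_i(T)$ be the probability that $i$ loses if it chooses $T$ against the others' strategies, and put
\[
\delta_i=\min_{T\subseteq\U}\big(q_i(T)+c|T|\big).
\]
In an equilibrium, every set played by $i$ attains this minimum, and $i$ has utility $1-\delta_i\ge0$. We call sets of sizes one, two and three \emph{singletons}, \emph{pairs} and \emph{triples}.

\subsection{The Greedy Approximation Algorithm}

The greedy algorithm repeatedly selects an agent with the most uncovered elements, taking the first such agent in a priority order. It stops when no agent holds an uncovered element. The deterministic version $\Gd$ uses the order $1,\dots,m$. The non-deterministic version $\Gn$ draws one uniformly random order after the sets are chosen. The two games are called SCIG($\Gd$) and SCIG($\Gn$).

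The number of uncovered elements in a set never increases, so the algorithm can be described in \emph{phases} $k=n,n-1,\dots,1$. In phase $k$ the agents take turns in priority order, and an agent is selected if it has $k$ uncovered elements at its turn. The \emph{level} of a covered element is the phase in which it is covered. Then $H$ is the sum of $1/\mathrm{level}(e)$ over the covered elements $e$. We write $\Gamma$ for the number of elements of level at least two, and $G=\E\Gamma$.

The \emph{run without $i$} is the run in which $S_i$ is replaced by $\emptyset$. When an agent $i$ is under discussion, $A_k$ denotes the set of elements of $\U$ that are uncovered at $i$'s turn in phase $k$ of that run.

\begin{lemma}
\label{lem:basic}
The following hold for every profile and priority order.
\begin{enumerate}
\item At the start of phase $k$, each agent holds at most $k$ uncovered elements.
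\item An element of level one is covered by its first holder, and its other holders lose.
\item If $i$ chooses $T$, it is selected exactly when $|T\cap A_k|\ge k$ for some $k\ge1$. It then covers $T\cap A_k$ in the largest such phase $k$. In particular, enlarging $T$ never causes $i$ to lose.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows by downward induction on $k$. An element of level one is therefore the only uncovered element of each of its holders when phase 1 starts, and none of them has been selected. This gives part 2. For part 3, the run agrees with the run without $i$ until $i$ is selected.
\end{proof}

\section{Equilibrium Analysis}
\label{sec:analysis}

Throughout this section we assume
\begin{equation}
\label{eq:regime}
0<c\le c_0,\qquad m\ge n\ge c^{-7},
\end{equation}
where $c_0$ is a sufficiently small absolute constant. The constant $C$ and all constants hidden by $O(\cdot)$ are absolute as well. Put
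\[
\Lambda=1+\ln\frac1c,\qquad L=\ln\frac1{1-c}.
\]
We use the Efron--Stein inequality in the following form \cite[Chapter 3]{BLM13}: if $Z$ is a function of the independent sets $S_1,\dots,S_m$, and each $Z_i$ is a function of the sets other than $S_i$, then $\Var Z\le\sum_i\E(Z-Z_i)^2$.

\subsection{Two Kinds of Equilibria}
\label{sec:two}

Call an equilibrium \emph{calm} if $\delta_i<4c$ for all $i$. In a calm equilibrium every played set has one, two or three elements. Every played set loses with probability less than $3c$, and every played pair or triple with probability less than $2c$. Hence
\begin{equation}
\label{eq:calm}
\E H\ge(1-3c)m\qquad\text{and}\qquad m\le(1+4c)n.
\end{equation}

The idea of the next theorem is a feedback loop. If the cover is large, a small random set is likely to be selected. Then all agents have high utility, which forces the cover to be larger still.

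\begin{theorem}
\label{thm:two}
Assume \eqref{eq:regime}. Every equilibrium of SCIG($\Gd$) or SCIG($\Gn$) satisfies $\E H\ge cn/2$, and exactly one of the following holds.
\begin{enumerate}
\item It is calm. In this case $\Pr[\Gamma>18cn]\le c^2$.
\item It is \emph{collapsed}, meaning that $\E H\le Cc\Lambda^2n$. In this case some agent plays a set with at least $(1-Cc\Lambda^2)/c-1$ elements.
\end{enumerate}
\end{theorem}

One agent can change the greedy cover a great deal, so we work with a more stable quantity. For a profile, let
\[
\tau=\min_{I\subseteq\{1,\dots,m\}}\Big(|I|+\Big|\U\setminus\bigcup_{i\in I}S_i\Big|\Big).
\]

\begin{lemma}
\label{lem:tau}
Consider a run in which all sets have size at most $K=\lfloor1/c\rfloor$. Let $a_k$ be the number of elements of $\U$ uncovered at the start of phase $k$, and let $\theta=\max_{1\le k\le K}a_k/(kn)$. Then
\[
\theta n\le\tau\le\Lambda\theta n,\qquad H\le\Lambda\tau,\qquad a_1\le\tau\le\frac{n+a_1}2,\qquad H\le\frac{n+\tau}2.
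\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:basic}(1) gives $\tau\ge a_k/k$ for all $k$. Let $H'$ be $H$ plus the number of elements that are never covered, so that $H'\ge\max(H,\tau)$. With $a_0=0$,
\[
H'=\sum_{k=1}^K\frac{a_k-a_{k-1}}k=\sum_{k=1}^{K-1}\frac{a_k}{k(k+1)}+\frac{a_K}K\le\theta n\sum_{k=1}^K\frac1k\le\Lambda\theta n.
\]
Also $H'\le a_1+(n-a_1)/2$. All the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Utilities are nonnegative. So every played set has size at most $K$, and $c\sum_i\E|S_i|\le\E H\le n$.

If the expected number of covered elements is at least $n/2$, then $\E H\ge cn/2$. Otherwise a uniformly random singleton gives any agent utility at least $\frac12-c$, and $\E H\ge(\frac12-c)m\ge cn/2$.

Emptying $S_i$ increases $\tau$ by an amount between $0$ and $|S_i|\le1/c$. The expected number of nonempty sets is at most $n/c$, so Efron--Stein gives $\Var\tau\le n/c^3$. By Chebyshev's inequality, the event
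\[
\mathcal E=\{\tau\ge\E\tau-cn\}
\]
fails with probability at most $1/(nc^5)\le c^2$. On $\mathcal E$, the same lower bound holds for $\tau$ in the run without any given agent.

Put $C_1=4\cdot10^6+1$. If $\E\tau\le C_1c\Lambda n$, then $\E H\le C_1c\Lambda^2n$ by Lemma~\ref{lem:tau}, and the equilibrium is collapsed. Suppose instead that $\E\tau>C_1c\Lambda n$. We show that the equilibrium is calm.

Let agent $i$ deviate to a uniformly random set $T$ of size $s=\lceil1/(1000c)\rceil$. On $\mathcal E$, the run without $i$ has $\theta\ge(C_1-1)c$. Let $k$ attain the maximum defining $\theta$. The $a_k$ elements uncovered at the start of phase $k$ all lie in $A_{k+1}$. The number of them in $T$ is hypergeometric, with mean $s\theta k\ge4000k$ and variance at most its mean. By Chebyshev's inequality it is at least $k+1$, and so $i$ is selected, with probability at least $0.999$. Therefore
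\[
\delta:=\max_i\delta_i\le0.001+c^2+cs\le1/400.
\]

Next, $\E H\ge(1-\delta)n$, so Lemma~\ref{lem:tau} gives $n-\E\tau\le2\delta n$. Note that $\delta\ge c$. On $\mathcal E$, both the actual run and the run without any one agent satisfy
\begin{equation}
\label{eq:gamma}
n-a_1\le2(n-\tau)\le(4\delta+2c)n\le6\delta n.
\end{equation}
A triple is selected if two of its elements are among the $a_1$ that reach phase 1. So a uniformly random triple loses with probability at most $c^2+3(6\delta)^2$, and
\[
\delta\le3c+c^2+108\delta^2.
\]
Since $\delta\le1/400$, this gives $\delta\le5c$, and then $\delta\le3c+2701c^2<4c$. The equilibrium is calm. As $\Gamma=n-a_1$, inequality \eqref{eq:gamma} gives $\Gamma\le18cn$ on $\mathcal E$.

The two cases exclude each other by \eqref{eq:calm}. Finally, in a collapsed equilibrium some agent has utility at most $\E H/m\le Cc\Lambda^2$. If $s^*$ is the largest size of a played set, then any set of size $s^*+1$ is surely selected. Hence $1-c(s^*+1)\le Cc\Lambda^2$.
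\end{proof}

\subsection{The Deterministic Case}
\label{sec:d}

An agent holding a singleton will tolerate a risk of about $c$ before it buys a second element. The construction below uses up this tolerance with agents who choose random singletons. To show that nothing does better, we must rule out any benefit from pairs and triples. Each element of level at least two costs half a place in the cover. We will see that this outweighs the additional risk that larger sets can make the agents tolerate.

\begin{theorem}
\label{thm:d}
Assume \eqref{eq:regime}, and let $m_d=n+\lfloor(n-1)L\rfloor$. In SCIG($\Gd$):
\begin{enumerate}
\item If $m\le m_d$, there is a calm equilibrium in which every agent plays only singletons and $H=n$.
\item If $m\ge m_d+2$, every equilibrium is collapsed.
\end{enumerate}
\end{theorem}

For the next three lemmas, fix a calm equilibrium of SCIG($\Gd$). Let $b_e$ be the expected number of agents that hold $e$ in a pair or triple, and let $B=\sum_eb_e$. We first bound $B$ in terms of $G$.

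Let $\nu$ be the largest number of disjoint two-element sets that are each contained in the set of a different agent. By Lemma~\ref{lem:basic}(1), each of these two-element sets has an element of level at least two. Conversely, each agent selected in phase 2 or 3 covers at least two new elements. Thus
\begin{equation}
\label{eq:nu}
\nu\le\Gamma\le3\nu.
\end{equation}

\begin{lemma}
\label{lem:pairs}
The expected number of agents choosing pairs is $O(\Lambda G)$.
\end{lemma}

\begin{proof}
Fix an element $f$. Let $y_j$ be the probability that $S_j$ is a pair containing $f$, and let $\mu=\sum_jy_j$. We claim that $\mu\le\mu_0:=16\ln(2/c)$. Suppose not. Call $j$ \emph{late} if $\sum_{i<j}y_i\ge\mu/2$. The late agents have $\sum y_j\ge\mu/2-1$.

Let a late agent $j$ play a pair $S\ni f$, and condition on $S_j=S$. Dropping $f$ is not profitable, so with probability at least $c$ the set $S$ is selected while $S\setminus\{f\}$ would lose. In that event $j$ covers $f$, by Lemma~\ref{lem:basic}(3). By Chernoff's bound, the probability that fewer than $\mu/4$ earlier agents hold $f$ in a pair is at most $\exp(-\mu/16)\le c/2$. So with probability at least $c/2$, agent $j$ covers $f$ and there are at least $\mu/4$ such earlier agents.

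All these earlier agents then lose. Indeed, $f$ was uncovered at their turns in phase 2 and they were not selected, so their other elements were already covered. At most one agent covers $f$ in any run. Counting the losers that hold $f$ in a pair gives
\[
\Big(\frac\mu2-1\Big)\cdot\frac c2\cdot\frac\mu4\le2c\mu.
\]
Hence $\mu\le34$, a contradiction. This proves the claim.

Now put the agents who chose pairs in a fresh random order, and keep each one that precedes all others whose pairs meet its own. The pairs kept are disjoint. Given one agent's pair, the expected number of other pairs meeting it is at most $2\mu_0$. By Jensen's inequality, it is kept with probability at least $1/(1+2\mu_0)$. So the expected number of pairs is at most $(1+2\mu_0)\E\nu\le(1+2\mu_0)G$.
\end{proof}

\begin{lemma}
\label{lem:triples}
The number of agents that play a triple is $O((G+1)/\sqrt c)$. Consequently $B=O((G+1)/\sqrt c)$.
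\end{lemma}

\begin{proof}
The second claim follows from the first and Lemma~\ref{lem:pairs}. Let $j$ be the first agent that plays a triple, if there is one. Call the agents before $j$ \emph{early}. We bound the number $m'$ of agents that are not early. Let $D$ be the set of elements whose expected number of early holders is at most $\sqrt c/10$. We first show that
\begin{equation}
\label{eq:D}
|D|\le5(G+1)/\sqrt c.
\end{equation}

We may assume $|D|\ge2$. Since $\delta_j\ge3c$, every pair $T$ has $q_j(T)\ge c$. A pair loses only if both its elements are outside $A_1$. Averaging over the pairs in $D$ gives $c|D|^2\le\E|D\setminus A_1|^2$.

An element outside $A_1$ either has an early holder or has level at least two in the run without $j$. Emptying $S_j$ does not increase $\nu$. So by \eqref{eq:nu},
\[
|D\setminus A_1|\le3\nu+V,\qquad\text{where }V=\sum_{i<j}|S_i\cap D|.
\]
Emptying one set lowers $\nu$ by at most one, and it can do so for at most $\nu$ agents. Efron--Stein gives $\Var\nu\le\E\nu\le G$, so $(\E\nu^2)^{1/2}\le G+1$. Also $\Var V\le3\E V$, so
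\[
(\E V^2)^{1/2}\le2\E V+1\le\tfrac15\sqrt c\,|D|+1.
\]
By the triangle inequality, $\sqrt c\,|D|\le3(G+1)+\frac15\sqrt c\,|D|+1$. This proves \eqref{eq:D}.

For $e\notin D$, let $w_e$ be the probability that some non-early agent holds $e$. Independently of this, some early agent holds $e$ with probability at least $\sqrt c/20$. If both happen, then either $e$ has level at least two, or it has level one and a non-early holder loses. A loser holds at most one element of level one. Therefore
\[
\frac{\sqrt c}{20}\sum_{e\notin D}w_e\le G+3cm'.
\]
A selected non-early agent covers an element of level at least two, an element of $D$, or an element outside $D$. Hence
\[
(1-3c)m'\le G+|D|+\sum_{e\notin D}w_e\le G+|D|+\frac{20G}{\sqrt c}+60\sqrt c\,m'.
\]
Together with \eqref{eq:D}, this gives $m'=O((G+1)/\sqrt c)$.
\end{proof}

Let $\kappa_e$ be the probability that $e$ is covered, plus the expected number of agents that choose $\{e\}$ and lose. The next lemma bounds the total of these quantities.

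\begin{lemma}
\label{lem:load}
$\sum_e\kappa_e\le n(1+L)+O(c^{3/4})B+O(c^{1/4})$.
\end{lemma}

\begin{proof}
Note that $\kappa_e$ is at most the expected number of holders of $e$. If nobody plays $\{e\}$, then $\kappa_e\le1$. Otherwise let $o=o(e)$ be the last agent that plays $\{e\}$, and let $x_e=\Pr[S_o=\{e\}]$. Since $q_o(\{e\})<3c$, the expected number of other agents choosing $\{e\}$ is at most $\ln\frac1{1-3c}\le4c$. It follows that
\[
\kappa_e\le1+3c(1+4c)\le1+4c.
\]
Call $e$ \emph{clean} if $x_e\ge3/4$ and $b_e\le1/10$. If $e$ is not clean, then
\begin{equation}
\label{eq:unclean}
\kappa_e\le1+40cb_e.
\end{equation}
Indeed, this is clear when $b_e>1/10$, and otherwise $\kappa_e\le\frac34+4c+\frac1{10}\le1$.

Let $e$ be clean, and let $\xi_e$ be the expected number of holders of $e$ other than $o$. Then $\kappa_e\le1+\xi_e$. Condition on $S_o=\{e\}$. Another agent holds $e$ with probability at least $1-\exp(-\xi_e)$. If $o$ is selected nevertheless, that agent comes after $o$, so it has a pair or triple, and it loses. Even under the conditioning, a played pair or triple loses with probability at most $2c/x_e\le3c$. Thus
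\begin{equation}
\label{eq:xi}
1-\exp(-\xi_e)\le q_o(\{e\})+3cb_e.
\end{equation}
In particular $\xi_e\le4c$.

Distinct clean elements have distinct agents $o(e)$. List the clean elements in the order of these agents. Let $f$ come after $e$ in the list, and suppose that $o=o(e)$ deviates to $\{e,f\}$. If it loses, then all of the following hold among the other agents:
\begin{itemize}
\item someone holds $e$;
\item $f$ is held in a pair or triple, or as a singleton by an agent before $o$;
\item at least one of $e,f$ is held in a pair or triple.
\end{itemize}
Since $o(f)$ comes after $o$, the expected number of agents before $o$ that choose $\{f\}$ is at most $4c$. Let $b_{ef}$ be the expected number of agents holding both $e$ and $f$. A union bound and independence give
\[
q_o(\{e,f\})\le b_{ef}+\xi_eb_f+4cb_e\le b_{ef}+4c(b_e+b_f).
\]

Put $J=\lceil c^{-3/4}\rceil$. For each clean $e$ that is not among the last $J$, let $\eta_e$ be the average of the right side over the next $J$ clean elements $f$. Sets have at most three elements, so $\sum_{f\ne e}b_{ef}\le2b_e$. Hence
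\begin{equation}
\label{eq:eta}
\sum_e\eta_e\le(2/J+8c)B.
\end{equation}
As $\{e\}$ is a best response, $q_o(\{e\})\le c+\eta_e$. Substitute this in \eqref{eq:xi}. Since $1-\exp(-L)=c$, and $1-\exp(-x)$ has slope at least $\frac12$ on $[0,4c]$, we obtain
\[
\kappa_e\le1+\xi_e\le1+L+2\eta_e+6cb_e.
\]
Sum this bound using \eqref{eq:eta}. Add \eqref{eq:unclean} for the elements that are not clean, and $\kappa_e\le1+4c$ for the last $J$ clean ones. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:d}]
For part 1, put $r=m-n$ and write $\U=\{e_1,\dots,e_n\}$. The first $r$ agents choose uniformly random singletons, and agent $r+j$ chooses $\{e_j\}$. No agent can do better with a different singleton. Each agent is selected with probability at least
\[
(1-1/n)^r\ge\exp(-r/(n-1))\ge\exp(-L)=1-c.
\]
So its utility is at least $1-2c$, which is at least what the empty set or any larger set can give. This is a calm equilibrium, and $H=n$.

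For part 2, consider a calm equilibrium. The number $H$ is at most the number of covered elements minus $\Gamma/2$. The expected number of losing pairs and triples is at most $2c\cdot B/2$. Every agent is selected or loses, so Lemmas~\ref{lem:triples} and~\ref{lem:load} give
\[
m\le\sum_e\kappa_e-\frac G2+cB\le n(1+L)-\frac G2+O(c^{1/4})(G+1)\le n(1+L)+\frac12.
\]
But $m_d+2>n+(n-1)L+1\ge n(1+L)+\frac12$. So no equilibrium is calm when $m\ge m_d+2$, and Theorem~\ref{thm:two} finishes the proof.
\end{proof}

\subsection{The Non-Deterministic Case}
\label{sec:n}

Under a random order, an extra agent who copies someone's singleton loses at least half the time. In our construction the extra agents therefore buy random pairs, and each of them displaces two incumbents. A second element would save a displaced incumbent about two times in three. Incumbents thus tolerate a risk of about $3c/2$, which leaves room for about $3cn/4$ extra agents. No other equilibrium improves on this to first order.

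\begin{theorem}
\label{thm:n}
Assume \eqref{eq:regime}. In SCIG($\Gn$):
\begin{enumerate}
\item If $m\le n+(\frac34-2c)cn$, there is a calm equilibrium in which only singletons and pairs are played.
\item If $m\ge n+(\frac34+C\sqrt c)cn$, every equilibrium is collapsed.
\end{enumerate}
\end{theorem}

We generate the order from independent uniform times $t_1,\dots,t_m\in[0,1]$, with smaller times first. For the next two lemmas, fix a calm equilibrium of SCIG($\Gn$). Say that agent $i$ \emph{owns} $e$ if it holds $e$ with probability at least $1-\sqrt c$, and the expected number $\xi_e$ of other holders is at most $2\sqrt c$. An element has at most one owner.

\begin{lemma}
\label{lem:owners}
All but $O(\sqrt c\,n)$ agents own an element. The sum of $\xi_e$ over the owned elements is at most $20cn$.
\end{lemma}

\begin{proof}
Let $Y_e$ be the number of holders of $e$, and let $\varepsilon_e=\Pr[Y_e\ne1]$. If $Y_e\ne1$, then $e$ is uncovered, or has level at least two, or has level one and is held by a loser. At most $2(n-H)$ elements are of the first two types, and each loser accounts for at most one of the third. By \eqref{eq:calm}, $G\le6cn$ and $\sum_e\varepsilon_e\le10cn$.

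Suppose that $\varepsilon=\varepsilon_e\le\sqrt c$, and write $z_i=\Pr[e\in S_i]$ and $Z=\sum_iz_i$. For each $i$, independence gives $\Pr[Y_e=1]\le\max(z_i,1-z_i)$. So each $z_i$ is at most $\varepsilon$ or at least $1-\varepsilon$. If all were at most $\varepsilon$, we would have
\[
\Pr[Y_e=1]\le Z\exp(-Z)/(1-\varepsilon)<\tfrac12,
\]
which is false. So some $z_i\ge1-\varepsilon$. With $\xi_e=Z-z_i$ we then have $(1-\varepsilon)(1-\exp(-\xi_e))\le\varepsilon$, and hence $\xi_e\le2\varepsilon$. Thus $i$ owns $e$, and at most $10\sqrt c\,n$ elements are unowned. For any owned element, $(1-\sqrt c)(1-\exp(-\xi_e))\le\varepsilon_e$, so $\xi_e\le2\varepsilon_e$. This gives the second claim.

If an agent owns two elements, then with probability at least $1-6\sqrt c$ it is the only holder of both, and both have level at least two. So at most $2G\le12cn$ elements share their owner with another element. There are therefore $n-O(\sqrt c\,n)$ distinct owners, and $m\le n+4cn$.
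\end{proof}

Let $d_e=1-1/\mathrm{level}(e)$ if $e$ is covered, and $d_e=1$ otherwise. Let $R_i$ be the indicator that $i$ loses. In every run,
\begin{equation}
\label{eq:balance}
m-n=\sum_iR_i-\sum_ed_e,
\end{equation}
because the two sums are $m-H$ and $n-H$. The next lemma bounds one owner's contribution to the right side.

\begin{lemma}
\label{lem:threequarters}
If $i$ owns $e$, then $\E[R_i-d_e]\le\frac34c+O(c^{3/2})+O(\sqrt c)\,\xi_e$.
\end{lemma}

\begin{proof}
Define $\rho=1$ if $e\in S_i\cap A_2$, and $\rho=1-t_i$ otherwise. This approximates the chance that one more element would save $i$.

\emph{The incentive constraint.} Let $i$ add an independent uniformly random element $f$ to its set. This raises its probability of selection by at most $c$. By Theorem~\ref{thm:two}, \eqref{eq:calm} and Chebyshev's inequality, with probability at least $1-2c^2$ we have $\Gamma\le18cn$ and at most $(t_i+5c)n$ agents before $i$.

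Suppose that these two bounds hold and that $i$ loses. Then the actual run is the run without $i$, so
\[
|A_2|\ge(1-18c)n,\qquad|A_1|\ge(1-t_i-23c)n.
\]
Adding $f$ saves $i$ if $f\in A_1$. It also does so if $e\in S_i\cap A_2$ and $f\in A_2\setminus\{e\}$. So it saves $i$ with probability at least $\rho-23c$. As $\E R_i\le3c$, we get $\E[R_i\rho]\le c+O(c^2)$. It remains to show that
\[
\Psi:=R_i\big(1-\tfrac34\rho\big)-d_e
\]
has expectation at most $O(c^{3/2})+O(\sqrt c)\xi_e$.

\emph{Reduction to one rival.} The event $e\notin S_i$ contributes at most $3c\sqrt c$ to $\E\Psi$. If $i$ is the only holder of $e$, then $\Psi\le0$. The event that $e$ has two or more other holders contributes at most $\xi_e^2\le2\sqrt c\,\xi_e$.

In the remaining case, $e$ is held by $i$ and exactly one other agent $j$. Condition on all the sets and on all times except $t_i,t_j$. Write $\E'$ and $\Pr'$ for the conditional expectation and probability. We claim that
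\begin{equation}
\label{eq:rival}
\E'\Psi\le9\Pr\nolimits'[j\text{ loses}].
\end{equation}
Given this, the remaining case contributes at most
\[
9\sum_{j\ne i}\Pr[e\in S_j\text{ and }j\text{ loses}]\le27c\,\xi_e,
\]
and the lemma follows.

\emph{Proof of \eqref{eq:rival}.} In the run without $i$, agent $j$ covers $e$. By Lemma~\ref{lem:basic}(3), the phase in which it does so is nonincreasing in $t_j$. So there are $0\le x\le y\le1$ such that this phase is 3 for $t_j<x$, is 2 for $x<t_j<y$, and is 1 for $t_j>y$. Restoring $i$ cannot lower the level of $e$: the two runs agree until $i$ is selected, and after that $e$ is covered. We treat the three ranges in turn.

If $t_j<x$, then $d_e\ge\frac23$ and $\Psi\le\frac13-\frac34(1-t_i)$. The average over $t_i$ is negative.

If $x<t_j<y$, then $d_e\ge\frac12$, and $e\in A_2$ exactly when $t_i<t_j$. The average of $\rho$ over $t_i$ is $(1+t_j^2)/2$. So this range contributes at most
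\[
\int_x^y\frac{1-3t^2}8\,dt\le\frac{y-y^3}8\le\frac{1-y}4.
\]

If $t_j>y$, then the run without $i$ does not depend on $t_j$ before phase 1. So there is $w\in[0,1]$, independent of $t_j$, such that $i$ is selected before phase 1 for $t_i<w$ and not for $t_i>w$. For $t_i<w$ we have $R_i=0$ and $d_e\ge\frac12$, so $\Psi\le-\frac12$. For $t_i>w$ the element $e$ reaches phase 1, so $\rho=1$ and $\Psi\le\frac14$. Moreover, $j$ then loses if $t_i<t_j$.

Adding the three ranges gives
\[
\E'\Psi\le(1-y)\Big(\frac14-\frac w2+\frac{1-w}4\Big)=(1-y)\Big(\frac12-\frac{3w}4\Big).
\]
If $w\ge\frac23$, this is nonpositive. Otherwise it is at most $(1-y)/2$, while
\[
\Pr\nolimits'[j\text{ loses}]\ge\int_y^1\big(t-\tfrac23\big)_+dt\ge(1-y)\int_0^1\big(t-\tfrac23\big)_+dt=\frac{1-y}{18}.
\]
This proves \eqref{eq:rival}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:n}]
For part 1, let $n$ \emph{incumbents} choose distinct singletons, and let the other $r=m-n$ agents, the \emph{entrants}, choose uniformly random pairs. Put $p=2r/n\le\frac32c-4c^2$. Since $n\ge c^{-7}$,
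\begin{equation}
\label{eq:p}
\frac{2p}3+p^2+\frac p{n-1}\le c.
\end{equation}
Sets of size at least three give utility at most $1-3c$, and the empty set gives $0$. A singleton held by another incumbent is selected with probability at most $\frac12$. So it suffices to show that everyone gets at least $1-3c$, and that no agent gains by switching to a pair.

For an entrant, all pairs are equally good by symmetry. Suppose that its pair loses. Then one of the two elements is held by an earlier entrant. The other is held by an entrant or by an earlier incumbent. The probability that both elements are held by other entrants is at most $p^2+p/(n-1)$. For each of the two elements, the probability that an earlier entrant holds it and the incumbent of the other element is also earlier is at most $p/3$. By \eqref{eq:p}, the entrant loses with probability at most $c$, so its utility is at least $1-3c$.

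An incumbent loses with probability at most $p\le2c$, so its utility is also at least $1-3c$. Suppose that it deviates to $\{f,g\}$, where $g$ is not its own element. Consider the event that some entrant holds $\{f,h\}$ with $h\ne g$, that no other entrant holds $f$ or $h$, and that this entrant and the incumbent of $g$ both precede the deviator. In this event $f\notin A_2$ and $g\notin A_1$, so the deviator loses. The event has probability at least
\[
r\cdot\frac{n-2}{\binom n2}\cdot\Big(1-\frac{4r}n\Big)\cdot\frac13\ \ge\ \frac p3-p^2-\frac p{n-1}.
\]
By \eqref{eq:p}, the deviation lowers the probability of losing by at most $c$, which is its additional cost. So the profile is a calm equilibrium.

For part 2, consider a calm equilibrium and take expectations in \eqref{eq:balance}. By Lemma~\ref{lem:owners}, the agents that own nothing contribute $O(c^{3/2}n)$. Match each of the at most $n$ other agents with one element that it owns, and discard the nonnegative terms $d_e$ of the unmatched elements. Lemmas~\ref{lem:owners} and~\ref{lem:threequarters} give
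\[
m-n\le\tfrac34cn+O(c^{3/2}n).
\]
For large enough $C$, no equilibrium is calm under the hypothesis of part 2. Theorem~\ref{thm:two} finishes the proof.
\end{proof}

Since $L\ge c$, the two thresholds are about $cn/4$ apart. Theorems~\ref{thm:d} and~\ref{thm:n} therefore give the following.

\begin{corollary}
\label{cor:gap}
Assume \eqref{eq:regime}, and let $n+(\frac34+C\sqrt c)cn\le m\le m_d$. Then SCIG($\Gd$) has an equilibrium in which $n$ agents are selected, while every equilibrium of SCIG($\Gn$) selects at most $Cc\Lambda^2n$ agents in expectation.
\end{corollary}

The ratio here is at least $1/(Cc\Lambda^2)$. Under \eqref{eq:regime} it can never exceed $2/c$, because every equilibrium of either game has $cn/2\le\E H\le n$.

\section{Concluding Remarks}
\label{sec:con}

For small costs and large universes, the single-element equilibria of \cite{JL14} extend under mixing to about $\alpha n/\beta$ extra agents. Beyond that point every equilibrium has a much smaller cover and involves sets of nearly $\beta/\alpha$ elements. Shuffling the order removes about a quarter of this capacity.

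Several questions remain. We have not decided the single value $m=m_d+1$ for the fixed order, or the second-order term of the threshold for the random order. Below the thresholds we show that calm equilibria exist, but not that all equilibria are calm. Our bounds on the size of a collapsed cover differ by a factor of order $\log^2(1/c)$. Finally, the proofs need a very small $c_0$, and we have not optimized either this constant or the condition $n\ge c^{-7}$.

\end{document}
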